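# Sharp Batch Complexity Bounds for Bandit Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many batches a fixed-confidence pure exploration algorithm needs if it must use at most $G\,T^\star$ expected samples on every instance of complexity $T^\star\ge T_{\min}$. We prove an instance-dependent lower bound with leading term $\ln(T^\star/T_{\min})/\ln G$. We also give an algorithm for arbitrary pure exploration problems. For a fixed number of arms and algebraic boundaries between answers, the two bounds match on every instance as the error probability $\delta$ tends to zero, leading constant included. For fixed $\delta$, they show that $\Theta(\ln T^\star/\ln\ln\ln T^\star)$ batches are necessary and sufficient for sample complexity $O(T^\star\ln\ln T^\star)$. The algorithm explores adaptively, using a general notion of gaps. For Top-$k$ and thresholding bandits, this also yields the optimal worst-case dependence on the number of arms.

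## 1 Introduction

In bandit pure exploration, an experimenter draws samples from several unknown distributions in order to answer a question about their means. Choosing each draw in light of the previous ones saves samples. When outcomes arrive slowly, as in a clinical trial, samples have to be requested in batches, and the number of batches determines how long the study lasts.

Tuynman and Degenne (2025) asked how many batches are needed to stay close to the sample complexity of fully sequential methods. They proved lower and upper bounds whose ratio is unbounded. They also left open how to explore non-uniformly in a general problem. We improve both bounds until they meet, and we give such an exploration rule.

### 1.1 Fixed Confidence Pure Exploration

There are $K$ arms with $\sigma^2$-sub-Gaussian distributions and mean vector $\mu\in\mathbb R^K$. A *Gaussian instance* has arms $\mathcal N(\mu_i,\sigma^2)$. A problem is a map $i^\star$ from $\mathbb R^K$ to a set of answers. We suppose that it depends on every coordinate, since other arms can be discarded.

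Let $Alt_\mu=\{\lambda: i^\star(\lambda)\ne i^\star(\mu)\}$, let $\Sigma_K$ be the simplex, and write $\|x\|_w^2=\sum_iw_ix_i^2$. The complexity $T^\star(\mu)$ is defined by
$$d_w(\mu)=\inf_{\lambda\in Alt_\mu}\|\mu-\lambda\|_w,\qquad d(\mu)=\max_{w\in\Sigma_K}d_w(\mu),\qquad T^\star(\mu)=\frac{2\sigma^2}{d(\mu)^2}.$$

A batched algorithm, possibly randomized, fixes the number of pulls of each arm before each batch. It stops after $R_\delta\ge1$ batches and $\tau_\delta$ samples, and returns an answer $\hat\imath$. It is **$\delta$-correct** if on every instance it returns a wrong answer with probability at most $\delta$. On Gaussian instances this forces $\mathbb E_\mu[\tau_\delta]\ge T^\star(\mu)\ln(1/(2.4\delta))$ (Garivier and Kaufmann, 2016).

An algorithm has **overhead $G\ge1$ on $[T_{\min},T_{\max}]$** if $\mathbb E_\mu[\tau_\delta]\le G\,T^\star(\mu)$ for all Gaussian instances with complexity in that interval. In the notation of Tuynman and Degenne, $G=\gamma\ln(1/\delta)$.

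We use the following examples.

- **Top-$k$**, for $1\le k<K$, asks for the $k$ arms with the largest means. Best arm identification (**BAI**) is the case $k=1$. If $\mu_1\ge\dots\ge\mu_K$, we set $\mathrm{gap}_i=\mu_i-\mu_{k+1}$ for $i\le k$ and $\mathrm{gap}_i=\mu_k-\mu_i$ for $i>k$.
- The **thresholding bandit problem (TBP)** asks for the arms with mean above a threshold, which we take to be $0$. Here $\mathrm{gap}_i=|\mu_i|$.
- A problem is **algebraic of degree $M\ge1$** if, for some nonzero polynomial $P$ of degree at most $M$, the answer is constant on each connected component of $\{P\neq0\}$. This covers Top-$k$, TBP, ranking, combinatorial pure exploration and deciding whether $\mu$ lies in a ball.

In Top-$k$ and TBP, vectors whose answer is undefined because of a tie receive a dummy answer. This does not change $T^\star$, and our lower bounds do not need correctness on those vectors.

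### 1.2 Related Work

The closest work is that of Tuynman and Degenne (2025). Write $D=\ln(T^\star(\mu)/T_{\min})$. For Top-$k$ and TBP they prove a lower bound of order
$$\min\left\{\frac{D}{\ln D+\ln\big(GK\max_i\mathrm{gap}_i^2/\min_i\mathrm{gap}_i^2\big)},\ \frac1\delta\right\}.\tag{1}$$
Under a regularity assumption on the problem, their algorithm PET with starting complexity $T_0$ uses $\log_2(T^\star/T_0)+5$ batches and $O(T^\star(\ln(1/\delta)+K\ln K+K\ln T^\star))$ samples. We reuse their worst-case allocation over a set, their Lipschitz bound on $d$, and their estimate of the probability of stopping early.

Their lower bound extends an argument of Tao et al. (2019) for collaborative bandits, which also has $\ln D$ in its denominator. For fixed-budget BAI, Tao et al. further show that $\Omega(\ln K/\ln\ln K)$ batches are needed for near-optimal performance. We borrow their pyramid-shaped instances in Theorem 2.5.

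For BAI, Jin et al. (2024) obtain asymptotic optimality as $\delta\to0$ with three batches. They also obtain near-optimal sample complexity for finite $\delta$ with logarithmically many batches. Jin et al. (2025) adapt the batch sizes to the gaps, which saves batches on some instances. It is known that elimination on a geometric grid of ratio $g$ divides the number of batches by $\ln g$ (Hillel et al., 2013; Jin et al., 2025). In those results $g$ multiplies the whole sample complexity, including its $\ln(1/\delta)$ term.

Exploring at low confidence and then verifying at high confidence is an idea found in Karnin (2016) and Chen et al. (2017). For general problems, without a batch constraint, the latter obtain $O(T^\star(\ln(1/\delta)+K^3+K\ln(1/\Delta)))$ samples, where $\Delta$ is the Euclidean distance to $Alt_\mu$. They also show that $\Omega(KT^\star)$ samples are sometimes necessary. Our pivotal gaps are inspired by the consistent optimality radius of Huang et al. (2018). That radius measures when coordinate $i$ *of the answer* changes. Ours measures when the mean of arm $i$ influences the answer, so it needs no structure on the answers.

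### 1.3 Contributions

Section 2 removes $\ln D$, the ratio of gaps and the cap $1/\delta$ from (1). For BAI it also removes $K$. The new bound holds for all algebraic problems.

Section 3 gives an algorithm whose guarantees need no regularity assumption. Its grid ratio multiplies neither $\ln(1/\delta)$ nor $\ln\ln T^\star$, so the grid can be very coarse at little cost. It replaces the term $K\ln T^\star$ of PET by $\ln\ln T^\star$. For Top-$k$ and TBP it also replaces $K\ln K$ by $\ln^2K$, apart from the cost of the first batch.

Together, these results determine the batch complexity in three regimes.

| Regime | Overhead | Optimal expected number of batches |
|---|---|---|
| Algebraic problem, $\delta\to0$, each instance (Corollary 3.7) | $(1+o(1))\ln\frac1\delta$ | $(1+o(1))\dfrac{\ln(T^\star/T_{\min})}{\ln\ln(1/\delta)}+O(1)$ |
| Algebraic problem, $\delta$ fixed, each instance (Corollary 3.8) | $O(\ln\ln T^\star)$ | $\Theta\left(\dfrac{\ln T^\star}{\ln\ln\ln T^\star}\right)$ |
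| Top-$k$ or TBP, any $K$, worst instance (Corollary 3.10) | $G\gtrsim\ln\frac1\delta+\ln\ln\frac{T_{\max}}{T_{\min}}+\ln^3K$ | $\Theta\left(1+\dfrac{\ln(KT_{\max}/T_{\min})}{\ln G}\right)$ |

## 2 Lower Bounds on the Round Complexity

Earlier proofs pass through a chain of instances and add up the errors made at each step. Each error must then be smaller than the inverse of the length of the chain, which produces the terms $\ln D$ and $1/\delta$ in (1). We instead compare $\mu$ directly with one easier instance at each scale. This shows that each scale is likely to contain the end of a batch, and we conclude by linearity of expectation.

Fix a set $S$ of arms. The *clock* is the number of pulls of arms in $S$ so far, and $\tau^S$ is its final value. The *run cut at $s$* follows the algorithm until it stops or announces a batch that would take the clock above $s$. That batch is not played. Let $n_i(s)$ be the expected number of pulls of arm $i$ in this run under $\mu$. Then $\sum_{i\in S}n_i(s)\le s$. Define
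$$\mathrm{KL}_s(\lambda)=\sum_in_i(s)\frac{(\mu_i-\lambda_i)^2}{2\sigma^2}.$$
For $Q\ge1$, let $z=\sqrt{4+\ln Q}$, $\Gamma(Q)=e^{z(z+2)}$ and
$$\Lambda(Q)=(z+2)^2=\ln Q+O\big(1+\sqrt{\ln Q}\big).$$

**Lemma 2.1.** *Consider a $\delta$-correct algorithm with $\delta\le1/4$ and a Gaussian instance $\mu$ with $\mathbb E_\mu[\tau_\delta]<\infty$. Let $Q\ge1$, $0<s_0\le T$ and $s_j=\Gamma(Q)^js_0$. Suppose that for every $s=s_j\le T$ with $j\ge 0$:*

1. *$\inf_{\lambda\in Alt_\mu}\mathrm{KL}_s(\lambda)\le s/T$;*
2. *some Gaussian instance $\lambda$ has $\mathrm{KL}_s(\lambda)\le1$ and $\mathbb E_\lambda[\tau^S]\le Qs$.*

*Then $\mathbb E_\mu[R_\delta]\ge(1-2\delta)\ln(T/s_0)/\Lambda(Q)$.*

To apply the lemma, we need that $s$ samples cannot exclude all instances with complexity of order $s$.

**Assumption 2.2** (at $\mu$, with constant $\kappa\ge1$). For all $s>0$ and $n\in\mathbb R_+^K$ with $\sum_in_i\le s$, there is $\lambda$ such that $\|\mu-\lambda\|_n^2\le2\sigma^2$ and $T^\star(\lambda)\le\kappa s$.

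**Lemma 2.3.** *Assumption 2.2 holds at every $\mu$ of finite complexity with $\kappa=8$ for BAI, with $\kappa=K$ for Top-$k$ and TBP, and with $\kappa=4K^3M^4$ for algebraic problems of degree $M$.*

**Theorem 2.4.** *Let $\delta\le1/4$ and consider a $\delta$-correct algorithm with overhead $G$ on $[T_{\min},T_{\max}]$. On every Gaussian instance $\mu$ with complexity in that interval at which Assumption 2.2 holds,*
$$\mathbb E_\mu[R_\delta]\ \ge\ (1-2\delta)\,\frac{\ln(T^\star(\mu)/T_{\min})}{\big(2+\sqrt{4+\ln(\kappa G)}\big)^2}.$$

Running the clock on a single arm shows that some instances need more batches.

**Theorem 2.5.** *Consider Top-$k$ or TBP with $K\ge4$, $\delta\le1/4$ and $T_{\max}\ge24T_{\min}$. For every $\delta$-correct algorithm with overhead $G$ on $[T_{\min},T_{\max}]$, some Gaussian instance $\mu$ with complexity in that interval satisfies*
$$\mathbb E_\mu[R_\delta]\ \ge\ (1-2\delta)\,\frac{\ln\big(KT_{\max}/(96T_{\min})\big)}{\Lambda(36\,G\ln K)}.$$

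The proofs are in Appendix A.

**Known complexity.** PET needs only a constant number of batches when $T^\star$ is known, but its overhead is at least linear in $K$. By Theorem 2.5, a constant number of batches requires overhead $K^{\Omega(1)}$, even if $T^\star$ is known within a factor 24.

## 3 A General Algorithm

Each batch of our algorithm refines a confidence box whose confidence level does not depend on $\delta$. Once the box is small enough, the next batch also tests its answer. Every estimate uses the samples of one batch only, so that errors are quickly forgotten.

### 3.1 Stopping Rule

For $u\in\mathbb R_+^K$, let $\mathcal B(x,u)=\prod_i[x_i-u_i,x_i+u_i]$. Following Tuynman and Degenne, define for a box $A$
$$\overline T^\star(A)=\frac{2\sigma^2}{\max_{w\in\Sigma_K}\inf_{x\in A}d_w(x)^2},$$
and let $\overline w^\star(A)$ be a maximizer. The map $\overline T^\star$ is monotone under inclusion, and $\overline T^\star(A)\ge T^\star(x)$ for $x\in A$.

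We stop when a fresh empirical mean falls in a box chosen beforehand. Because a box is convex, the threshold does not depend on $K$.

**Lemma 3.1.** *If $\overline T^\star(A)<\infty$, all points of the box $A$ have the same answer. Suppose that this answer is not $i^\star(\mu)$, and let $L>0$. If $\hat\mu$ is the empirical mean of $N_i\ge\max\{1,L\overline T^\star(A)\overline w_i^\star(A)\}$ samples of each arm $i$, then $\mathbb P(\hat\mu\in A)\le e^{-L}$.*

*Proof.* Let $c=\inf_{x\in A}d_{\overline w^\star(A)}(x)>0$. Two points of $A$ at sup-distance less than $c$ have the same answer. Since $A$ is convex, the first claim follows.

For the second claim, $\mu\in Alt_x$ for all $x\in A$, so $\|x-\mu\|_N^2\ge2\sigma^2L$ on $A$. Let $\mu+v$ be the projection of $\mu$ on $A$ for $\|\cdot\|_N$. If $\hat\mu\in A$, then $\sum_iN_iv_i(\hat\mu_i-\mu_i)\ge\|v\|_N^2$. The left side is centered and $\sigma^2\|v\|_N^2$-sub-Gaussian. The probability is therefore at most $\exp(-\|v\|_N^2/(2\sigma^2))\le e^{-L}$. ∎

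### 3.2 Gaps for General Problems

We need to specify how accurately each arm should be estimated.

**Definition 3.2.** A map $\Delta:\mathbb R^K\to\mathbb R_+^K$ is a *gap function* if the following hold for all $\mu$ of finite complexity, $\theta\in[0,1)$ and $\varepsilon\ge0$.

- **(G1)** $\Delta_i(\mu)\ge d(\mu)$ for all $i$.
- **(G2)** If $|x_j-\mu_j|\le\max\{\theta\Delta_j(\mu),\varepsilon\}$ for all $j$, then $\Delta_i(x)\ge\Delta_i(\mu)-\max\{\theta\Delta_i(\mu),\varepsilon\}$ for all $i$.
- **(G3)** $\overline T^\star(\mathcal B(\mu,\theta\Delta(\mu)))\le T^\star(\mu)/(1-\theta)^2$.

Its *exploration cost* is $H(\mu)=\sum_i2\sigma^2/\Delta_i(\mu)^2$.

Call a pair $(y,y')$ *$i$-pivotal* if $y$ and $y'$ differ only in coordinate $i$ and have different answers. The **pivotal gap** of arm $i$ is
$$\Delta_i(\mu)=\inf\big\{\max\{\|y-\mu\|_\infty,\|y'-\mu\|_\infty\}:\ (y,y')\text{ is $i$-pivotal}\big\}.$$
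It is the radius of the largest open cube around $\mu$ in which arm $i$ has no influence on the answer.

**Lemma 3.3.**

1. *In every problem, the uniform gaps $\Delta_i=d$ form a gap function.*
2. *If $\{x:i^\star(x)=i^\star(\mu)\}$ is convex whenever $T^\star(\mu)<\infty$, the pivotal gaps form a gap function.*
3. *Every gap function satisfies $T^\star(\mu)\le H(\mu)\le KT^\star(\mu)$ when $T^\star(\mu)<\infty$.*

The proof is in Appendix B.1. The convexity condition holds for Top-$k$, TBP, ranking and combinatorial problems with linear rewards.

### 3.3 The Algorithm

The inputs are a gap function, a starting complexity $T_0>0$, and nondecreasing ratios $(g_r)_{r\ge1}$ with $g_1\ge36$ and $g_{r+1}\le g_r^2$. Constant ratios suffice for all results except Corollary 3.8. Set
$$T_r=g_rT_{r-1},\quad \varepsilon_r=\sqrt{\frac{2\sigma^2}{T_r}},\quad \eta=\frac1{\sqrt{g_1}},\quad \ell_r=\ln(6K^2g_{r+5}^6),\quad L_r=\ln\frac{r^2}\delta.$$

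> **Algorithm 1: Refine and Verify.** For $r=1,2,\dots$:
>
> 1. If $r=1$, let $u_i^1=\varepsilon_1$ for all $i$. Otherwise let
> $$u_i^r=\max\Big\{\varepsilon_r,\ \eta\inf_{x\in B_{r-1}}\Delta_i(x)\Big\},\qquad A_r=\mathcal B(\hat\mu^{r-1},u^{r-1}+u^r).$$
> 2. Call batch $r$ a *test* if $r\ge2$ and $\overline T^\star(A_r)\le T_{r-2}$. Let $v_i^r=L_r\overline T^\star(A_r)\overline w_i^\star(A_r)$ for a test, and $v_i^r=0$ otherwise.
> 3. Pull each arm $i$ exactly $\lceil2\sigma^2\ell_r/(u_i^r)^2+v_i^r\rceil$ times. Let $\hat\mu^r$ be the empirical mean of this batch, and let $B_r=\mathcal B(\hat\mu^r,u^r)$.
> 4. If the batch is a test and $\hat\mu^r\in A_r$, stop and return $i^\star(\hat\mu^r)$.

**Theorem 3.4.** *Refine and Verify is $\delta$-correct.*

*Proof.* Apply Lemma 3.1 conditionally on the previous batches. A wrong answer is returned at batch $r\ge2$ with probability at most $\delta/r^2$, and these probabilities sum to less than $\delta$. ∎

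Now fix $\mu$ with $T_0\le T^\star(\mu)<\infty$, and drop the argument $\mu$ from $T^\star$, $H$ and $\Delta$. Let
$$r^*=\min\{r\ge2:T_{r-2}\ge4T^\star\}.$$
Let $\mathcal E_r=\{\mu\in B_r\}$, with $\mathcal E_0$ the sure event, and let $\mathcal G_r=\mathcal E_{r-2}\cap\mathcal E_{r-1}$. The next lemma says that two accurate batches in a row erase the effect of all earlier errors.

**Lemma 3.5.** *For $r\ge2$, the following hold on $\mathcal G_r$.*

- *(a) $\sum_i2\sigma^2/(u_i^r)^2\le g_r\min\{9H,KT_{r-1}\}$.*
- *(b) If batch $r$ is a test, then $r\ge r^*-1$ and $\overline T^\star(A_r)\le T^\star/(1-3\eta)^2$. If $\mathcal E_r$ also holds, the algorithm stops.*
- *(c) If $r\ge r^*$, batch $r$ is a test.*

The proof is in Appendix B.2.

### 3.4 Batch and Sample Complexities

**Theorem 3.6.** *For every pure exploration problem, every gap function and every sub-Gaussian instance with $T_0\le T^\star<\infty$, Refine and Verify satisfies $\mathbb E[R_\delta]\le r^*+g_1^{-5}$ and*
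$$\mathbb E[\tau_\delta]\le\Big(1+\frac{19}{\sqrt{g_1}}\Big)T^\star\ln\frac{(r^*)^2}{\delta}+g_{r^*}\ell_{r^*}\Big(KT_0+38H+9H\log_{g_1}\frac{KT^\star}{H}\Big)+K(r^*+1).$$
*The parenthesis in the second term is at most $39KT^\star$. With a constant ratio $g$,*
$$\mathbb E[R_\delta]\le r^*+g^{-5}\le\frac{\ln(T^\star/T_0)}{\ln g}+4.$$

The proof is in Appendix B.3. With $g=36$ and $T_0\ge1$, the batch bound is already smaller than that of PET, and the sample complexity on any problem is
$$O\Big(T^\star\Big(\ln\frac1\delta+\ln\ln\frac{eT^\star}{T_0}+K\ln(2K)\Big)\Big).$$
By the lower bound of Chen et al. (2017), the last term is within a factor $O(\ln K)$ of what is possible for general problems.

The first term of the theorem does not grow with $g$. We can thus increase $g$ until the second term is comparable to the first, and this reaches the lower bound.

**Corollary 3.7.** *Fix a problem and let $\delta\to0$. Let $1\le T_{\min}\le T_{\max}$, possibly depending on $\delta$, satisfy $\ln\ln(eT_{\max}/T_{\min})=o(\ln(1/\delta))$. Refine and Verify can be tuned so that, uniformly over instances with $T^\star\in[T_{\min},T_{\max}]$,*
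$$\mathbb E[\tau_\delta]\le(1+o(1))\,T^\star\ln\frac1\delta,\qquad \mathbb E[R_\delta]\le(1+o(1))\frac{\ln(T^\star/T_{\min})}{\ln\ln(1/\delta)}+4.$$
*If the problem is algebraic, every $\delta$-correct algorithm with overhead $O(\ln(1/\delta))$ on that interval satisfies, on each such Gaussian instance,*
$$\mathbb E[R_\delta]\ge(1-o(1))\frac{\ln(T^\star/T_{\min})}{\ln\ln(1/\delta)}.$$

*Proof.* Let $L=\ln(1/\delta)$. Take $T_0=T_{\min}$ and the constant ratio $g=L/\ln^2L$, which exceeds 36 for small $\delta$. Then $g\ell_{r^*}=o(L)$, $\ln r^*=o(L)$, $K(r^*+1)\le5KT^\star$ and $\ln g\sim\ln L$. Theorem 3.6 gives the upper bounds. The lower bound follows from Lemma 2.3 and Theorem 2.4, since $\Lambda(\kappa G)\le(1+o(1))\ln L$. ∎

With the same $g$ and $T_0=g^{-1/2}$, any fixed instance of finite complexity has $r^*=3$ for small $\delta$. This extends the asymptotic three-batch guarantee of Jin et al. (2024) from BAI to all problems, for Gaussian arms.

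For fixed $\delta$, even two-armed BAI admits no sample complexity bound of the form $o(T^\star\ln\ln T^\star)$ (Farrell, 1964; Jamieson et al., 2014). We determine how many batches this optimal rate requires.

**Corollary 3.8.** *Fix a problem and $\delta\le1/4$. A single tuning of Refine and Verify satisfies, as $T^\star\to\infty$,*
$$\mathbb E[\tau_\delta]=O(T^\star\ln\ln T^\star),\qquad \mathbb E[R_\delta]\le(1+o(1))\frac{\ln T^\star}{\ln\ln\ln T^\star}.$$
*If the problem is algebraic, every $\delta$-correct algorithm with that sample complexity has $\mathbb E[R_\delta]\ge(1-2\delta-o(1))\ln T^\star/\ln\ln\ln T^\star$ on Gaussian instances.*

*Proof.* Take $T_0=1$ and $g_r=\max\{36,\ln(r+15)/\ln\ln(r+15)\}$. Then $g_r\ell_r=O(\ln r)$ and $\ln T_r\sim r\ln\ln r$. Hence $\ln T^\star\sim r^*\ln\ln r^*$, which gives $r^*\sim\ln T^\star/\ln\ln\ln T^\star$. Theorem 3.6 gives the upper bounds. For the lower bound, apply Theorem 2.4 with a large fixed $T_{\min}$, with $T_{\max}=T^\star(\mu)$ and with $G=O(\ln\ln T^\star(\mu))$. ∎

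### 3.5 Top-$k$ and Thresholding Bandits

**Lemma 3.9.** *For Top-$k$ and TBP, the pivotal gaps satisfy $H\le4T^\star$.*

The proof is in Appendix B.4. For these problems the exploration cost thus carries no factor $K$, and the bounds match uniformly in the number of arms.

**Corollary 3.10.** *There is a universal constant $C$ with the following property. Consider Top-$k$ or TBP with $\delta\le1/4$ and $2\le K\le T_{\min}\le T_{\max}/24$, and let*
$$G\ge C\Big(\ln\frac1\delta+\ln\ln\frac{T_{\max}}{T_{\min}}+\ln^3K\Big).$$
*Then, with universal implied constants,*
$$\inf_{\text{algorithms}}\ \sup_{\mu}\ \mathbb E_\mu[R_\delta]=\Theta\Big(1+\frac{\ln(KT_{\max}/T_{\min})}{\ln G}\Big).$$
*The infimum is over $\delta$-correct algorithms with overhead $G$ on $[T_{\min},T_{\max}]$. The supremum is over Gaussian instances with complexity in that interval.*

*Proof.* The lower bound follows from $R_\delta\ge1$ and Theorem 2.5, because $\Lambda(36G\ln K)=O(\ln G)$. For $K\le3$, use instead Theorem 2.4 on an instance of complexity $T_{\max}$.

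For the upper bound, use the pivotal gaps, $T_0=T_{\min}/K$ and $g=G^{1/4}$, which exceeds 36 for large $C$. After division by $T^\star$, the three terms of the sample bound in Theorem 3.6 are respectively
$$O(G/C),\qquad O\big(G^{1/4}\ln(KG)\ln K\big)=O(G^{11/12}),\qquad \text{at most }5+\ln K.$$
Their sum is at most $G$ for large $C$. The expected number of batches is at most $4+4\ln(KT^\star/T_{\min})/\ln G$. ∎

## 4 Perspectives

We have shown that the logarithm of the overhead governs the number of batches, and that adaptive exploration extends to problems without classical gaps.

Several questions remain. When $K$ is much larger than $G$, our bounds match in the worst case but not on every instance. A gap-dependent grid like that of Jin et al. (2025) may be instance-optimal there. Corollary 3.10 does not cover overheads below $\ln^3K$. Finally, our guarantees are statistical. We have not optimized the constants, and computing gaps and allocations may be hard for a general problem.

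## A Proofs of the lower bounds

### A.1 Preliminary lemmas

We use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). If the run cut at $s$ ends almost surely under $\mu$, then every event $E$ determined when that run ends satisfies
$$\mathrm{kl}(\mathbb P_\mu(E),\mathbb P_\lambda(E))\le\mathrm{KL}_s(\lambda).\tag{2}$$
Here $\mathrm{kl}$ is the Bernoulli divergence. It satisfies $\mathrm{kl}(x,y)\ge2(x-y)^2$ and $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$.

**Lemma A.1.**

- *(a) The functions $d$ and $d_w$, for $w\in\Sigma_K$, are 1-Lipschitz for $\|\cdot\|_\infty$.*
- *(b) If the answer is constant on the open box with center $\mu$ and half-widths $u_i>0$, then $T^\star(\mu)\le\sum_i2\sigma^2/u_i^2$.*
- *(c) For Top-$k$ and TBP, $W(\mu)=\sum_i2\sigma^2/\mathrm{gap}_i^2$ satisfies $W\le T^\star\le4W$.*

*Proof.* (a) If $x$ and $y$ have the same answer, $d_w(x)$ and $d_w(y)$ are distances to the same set. Otherwise both lie in $[0,\|x-y\|_w]$. In either case they differ by at most $\|x-y\|_w\le\|x-y\|_\infty$. Taking the maximum over $w$ preserves this.

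(b) Every $\lambda\in Alt_\mu$ has $|\lambda_i-\mu_i|\ge u_i$ for some $i$. Choosing $w_i\propto u_i^{-2}$ gives $d_w(\mu)^2\ge1/\sum_iu_i^{-2}$.

(c) The answer is constant on the open box with half-widths $\mathrm{gap}_i/2$, so (b) gives the upper bound. Moving arm $i$ alone by slightly more than $\mathrm{gap}_i$ can change the answer. Hence $d_w(\mu)^2/\mathrm{gap}_i^2\le w_i$, and summing over $i$ gives the lower bound. ∎

### A.2 Proof of Lemma 2.1

Write $\Gamma=\Gamma(Q)$. Note that $z\ge2$ and $\Gamma=Qe^{2(z+2)}$. Let $s=s_j\le T$.

**Stopping early is unlikely.** The event that the algorithm stops with $\tau^S\le s$ and $\hat\imath=i^\star(\mu)$ is determined by the run cut at $s$. It has probability at most $\delta$ under each $\lambda\in Alt_\mu$. By (2), hypothesis 1 and correctness under $\mu$,
$$\mathbb P_\mu(\tau^S\le s)\le2\delta+\sqrt{s/(2T)}.\tag{3}$$

**Skipping a scale is unlikely.** Let $J_s$ be the value of the clock at the end of the first batch that takes it above $s$, with $J_s=0$ if there is no such batch. That batch is announced before it is played, so $J_s$ is determined by the run cut at $s$. Also $J_s\le\tau^S$.

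For the instance $\lambda$ of hypothesis 2, Markov's inequality gives $\mathbb P_\lambda(J_s>\Gamma s)\le e^{-2(z+2)}$. By (2),
$$\mathbb P_\mu(J_s>\Gamma s)\le\frac{1+\ln2}{2(z+2)}\le\frac1{z+2}.\tag{4}$$

**Counting.** Write $\ln(T/s_0)/\ln\Gamma=m+f$, with $m$ an integer and $f\in[0,1)$. For $1\le j\le m$, let $F_j=\{J_{s_{j-1}}\le s_j<\tau^S\}$. On $F_j$, a batch other than the last ends with the clock in $(s_{j-1},s_j]$. These intervals are disjoint, so $R_\delta\ge1+\sum_{j=1}^m\mathbb I(F_j)$.

Let $\alpha=(1-2\delta)z/(z+2)$. Since $\delta\le1/4$, we have $1-2\delta-\frac1{z+2}\ge\alpha$. By (3) and (4), $\mathbb P_\mu(F_j)\ge\alpha-\sqrt{s_j/(2T)}$. Moreover,
$$\sum_{j=1}^m\sqrt{\frac{s_j}{2T}}\le\frac{\Gamma^{-f/2}}{\sqrt2\,(1-\Gamma^{-1/2})}\le\Gamma^{-f/2}\le1-f(1-\Gamma^{-1/2})\le1-f\alpha.$$
The second inequality uses $\Gamma\ge e^8$, and the third uses convexity in $f$. The last uses $\Gamma^{-1/2}\le e^{-(z+2)}\le2/(z+2)\le1-\alpha$. Therefore
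$$\mathbb E_\mu[R_\delta]\ge\alpha(m+f)=(1-2\delta)\frac{\ln(T/s_0)}{(z+2)^2}.\qquad∎$$

### A.3 Proof of Lemma 2.3

**BAI.** Let $a_i=\max_j\mu_j-\mu_i$. One of the $a_i$ is zero, so there is $\varepsilon>0$ with $\sum_i2\sigma^2/(a_i+\varepsilon)^2=s$, and this $\varepsilon$ satisfies $2\sigma^2/\varepsilon^2\le s$. Some arm $i$ has $n_i\le2\sigma^2/(a_i+\varepsilon)^2$.

Obtain $\lambda$ by raising $\mu_i$ by $a_i+\varepsilon$. Then $\|\mu-\lambda\|_n^2\le2\sigma^2$. Under $\lambda$, each arm $j\ne i$ has gap $a_j+\varepsilon$, and arm $i$ has gap at least $\varepsilon$. Hence $W(\lambda)\le2s$ and $T^\star(\lambda)\le8s$.

In the two remaining cases, set $\varepsilon=\sqrt{2\sigma^2/s}$ and $U=\mu+[-\varepsilon,\varepsilon]^K$. Every $\lambda\in U$ satisfies $\|\mu-\lambda\|_n^2\le2\sigma^2$.

**Top-$k$ and TBP.** Obtain $\lambda$ by raising the arms of $i^\star(\mu)$ by $\varepsilon$ and lowering the others by $\varepsilon$. The answer is constant on the open cube of half-width $\varepsilon$ around $\lambda$. Lemma A.1(b) gives $T^\star(\lambda)\le Ks$.

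**Algebraic problems.** Let $x$ maximize $|P|$ on $U$, so that $P(x)\ne0$. The Markov brothers' inequality states that a univariate polynomial $p$ of degree at most $M$ satisfies $\max|p'|\le M^2\max|p|/\varepsilon$ on any interval of length $2\varepsilon$. Hence $|\partial_iP|\le M^2|P(x)|/\varepsilon$ on $U$ for each $i$.

It follows that $P$ does not vanish on $\{y\in U:\|y-x\|_\infty<\varepsilon/(KM^2)\}$. This set contains an open cube of half-width $\varepsilon/(2KM^2)$, on which the answer is constant. By Lemma A.1(b), the center $\lambda$ of that cube has $T^\star(\lambda)\le4K^3M^4s$. ∎

### A.4 Proof of Theorem 2.4

We apply Lemma 2.1 with $S=[K]$, $s_0=T_{\min}$, $T=T^\star(\mu)$ and $Q=\kappa G$. Hypothesis 1 follows from the definition of $T^\star$ and from $\sum_in_i(s)\le s$.

For hypothesis 2, let $s\in[T_{\min},T]$ and take the vector $\lambda$ given by Assumption 2.2 for $n=n(s)$. We modify it if its complexity is outside $[T_{\min},T]$.

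- If $T^\star(\lambda)>T$, replace $\lambda$ by $\mu$.
- If $T^\star(\lambda)<T_{\min}$, replace $\lambda$ by a point of the segment $[\mu,\lambda]$ with complexity $T_{\min}$. Such a point exists because $d$ is continuous.

Both changes preserve $\mathrm{KL}_s(\lambda)\le1$ and $T^\star(\lambda)\le\kappa s$. The overhead bound now applies to $\lambda$ and gives $\mathbb E_\lambda[\tau_\delta]\le G\kappa s$. ∎

### A.5 Proof of Theorem 2.5

**Symmetrization.** Relabel the arms uniformly at random before running the algorithm. This preserves correctness and overhead, and arms with equal means now have equal expected numbers of pulls. The new batch complexity on $\mu$ is the average of the old one over the permutations of $\mu$. It thus suffices to treat the symmetrized algorithm. For Top-$k$ we may also assume $k\le K/2$, by negating the rewards.

**The instances.** Let $Q=36G\ln K$, $\Gamma=\Gamma(Q)\ge e^8$ and $T=T_{\max}/24\ge T_{\min}$. Say that an arm has *size* $s$ if its mean is $-\sqrt{2\sigma^2/s}$.

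Our instances have one *special* arm and $K'$ *background* arms. For TBP, $K'=K-1$. For Top-$k$, $K'=K-k-1$ and there are $k$ further arms. One of these has mean 0. The other $k-1$ have a mean so large that they contribute at most $T_{\min}$ to $W$ in total. In both problems $K'\ge K/4$.

For $j\ge1$, give size $s_j=\Gamma^js_0$ to $m_j=\lfloor K'\Gamma^{-j}\rfloor$ background arms. Give size $s_0$ to the remaining $m_0\ge K'/2$ background arms. Choose $s_0$ so that the background sizes sum to $T_{\min}$.

Each level has total size at most $K's_0$, and at most $1+(\ln K)/8\le\ln K$ levels are nonempty. Hence
$$K's_0\le T_{\min}\le K's_0\ln K,\qquad m_j+1\ge K'\Gamma^{-j}/2\quad\text{for all }j\ge0.\tag{5}$$

Let $\mu^{(s)}$ be the instance in which the special arm has size $s\le T$. The arms with negative means contribute $T_{\min}+s$ to $W$. The arm with mean 0, if present, contributes at most as much. By Lemma A.1(c),
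$$T_{\min}\le T^\star(\mu^{(s)})\le12(T_{\min}+s)\le T_{\max}.$$

**Conclusion.** We apply Lemma 2.1 to $\mu=\mu^{(T)}$, with $S$ containing only the special arm. Giving that arm a small positive mean changes the answer. Letting this mean tend to 0 proves hypothesis 1.

For hypothesis 2 at $s_j\le T$, take $\lambda=\mu^{(s_j)}$. The special mean moves by at most $\sqrt{2\sigma^2/s_j}$, so $\mathrm{KL}_{s_j}(\lambda)\le1$. Under $\lambda$, the special arm is one of $m_j+1$ identical arms. By symmetry and (5),
$$\mathbb E_\lambda[\tau^S]\le\frac{12G(T_{\min}+s_j)}{m_j+1}\le12G(2\ln K+1)s_j\le Qs_j.$$
Finally, (5) gives $s_0\le T$ and $T/s_0\ge K'T/T_{\min}\ge KT_{\max}/(96T_{\min})$. ∎

## B Proofs related to the algorithm

### B.1 Proof of Lemma 3.3

**Item 1.** Property (G1) is immediate, and (G2) follows from Lemma A.1(a). For (G3), let $w$ attain $d(\mu)$. By the same lemma, $d_w(x)\ge(1-\theta)d(\mu)$ whenever $\|x-\mu\|_\infty\le\theta d(\mu)$.

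**Item 2.** Write $\Delta_j=\Delta_j(\mu)$. Every $\lambda\in Alt_\mu$ has $\|\lambda-\mu\|_\infty\ge d(\mu)$. A pivotal pair contains a point of $Alt_\mu$, so (G1) holds. The other two properties rest on the following claim.

*Claim. Let $t>0$ and suppose that $|y_j-\mu_j|<\max\{\Delta_j,t\}$ for all $j$. Then replacing $y_j$ by $\mu_j$ for every $j$ with $\Delta_j\ge t$ does not change the answer.*

To prove it, make the replacements in order of decreasing $\Delta_j$. When we reach $j$, every coordinate $j'$ not yet replaced has $\max\{\Delta_{j'},t\}\le\Delta_j$. The vectors before and after this replacement are therefore both at sup-distance less than $\Delta_j$ from $\mu$. They cannot form a $j$-pivotal pair, so they have the same answer.

*Proof of (G2).* The function $h(a)=a-\max\{\theta a,\varepsilon\}$ is nondecreasing. We must show that $\Delta_i(x)\ge h(\Delta_i)$. Let $y$ and $y'$ differ only in coordinate $i$ and lie at sup-distance less than $h(\Delta_i)$ from $x$. For each $j$, with $a=\max\{\Delta_j,\Delta_i\}$,
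$$|y_j-\mu_j|<h(\Delta_i)+\max\{\theta\Delta_j,\varepsilon\}\le h(a)+\max\{\theta a,\varepsilon\}=a.$$
The same holds for $y'$. The claim with $t=\Delta_i$ sends $y$ and $y'$ to the same vector, because coordinate $i$ is replaced. Hence $(y,y')$ is not $i$-pivotal.

*Proof of (G3).* Let $\mathcal C=\{x:i^\star(x)=i^\star(\mu)\}$. By the claim with $t=\min_j\Delta_j$, the set $\mathcal C$ contains the open box with center $\mu$ and half-widths $\Delta_j$.

Let $x\in\mathcal B(\mu,\theta\Delta)$ and $\theta'\in(\theta,1)$. Then $x\in\mathcal C$, and $x=(1-\theta')\mu+\theta'y$ for some $y\in\mathcal C$. For $\lambda\notin\mathcal C$, convexity implies that $\lambda'=(\lambda-\theta'y)/(1-\theta')\notin\mathcal C$. For every $w$ we then have
$$\|\lambda-x\|_w=(1-\theta')\|\lambda'-\mu\|_w\ge(1-\theta')d_w(\mu).$$
Letting $\theta'$ decrease to $\theta$ gives $d_w(x)\ge(1-\theta)d_w(\mu)$. Choosing $w$ that attains $d(\mu)$ proves (G3).

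**Item 3.** Property (G1) gives $H\le KT^\star$. By (G3) and Lemma 3.1, the answer is constant on $\mathcal B(\mu,\theta\Delta(\mu))$ for each $\theta<1$. Lemma A.1(b) then gives $T^\star\le H$. ∎

### B.2 Proof of Lemma 3.5

Since $T_0\le T^\star$, we have $r^*\ge3$ and
$$T_{r^*-3}<4T^\star.\tag{6}$$
On $\mathcal G_r$, the definition of the half-widths gives
$$u_j^{r'}\le\max\{\varepsilon_{r'},\eta\Delta_j\}\qquad\text{for }r'\in\{r-1,r\}\text{ and all }j.\tag{7}$$
Indeed, either $r'=1$ or $\mu\in B_{r'-1}$.

**(a)** The bound $g_rKT_{r-1}$ follows from $u_i^r\ge\varepsilon_r$. For the bound $9g_rH$, it suffices to show that $u_i^r\ge\Delta_i/(3\sqrt{g_r})$.

If $\varepsilon_{r-1}\ge\Delta_i/3$, this follows from $u_i^r\ge\varepsilon_r=\varepsilon_{r-1}/\sqrt{g_r}$. Otherwise, let $x\in B_{r-1}$. By (7), for all $j$,
$$|x_j-\mu_j|\le2u_j^{r-1}\le\max\{2\eta\Delta_j,2\varepsilon_{r-1}\}.$$
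Property (G2) gives $\Delta_i(x)\ge\Delta_i/3$. Hence $u_i^r\ge\eta\Delta_i/3\ge\Delta_i/(3\sqrt{g_r})$.

**(b) and (c).** Suppose first that $T_{r-2}\ge T^\star$. By (G1),
$$\varepsilon_r\le\varepsilon_{r-1}\le\eta\,\varepsilon_{r-2}\le\eta\,d(\mu)\le\eta\Delta_j.$$
By (7), both $u_j^{r-1}$ and $u_j^r$ are then at most $\eta\Delta_j$. Since $\mu\in B_{r-1}$, we get $A_r\subseteq\mathcal B(\mu,3\eta\Delta)$. By (G3) and $\eta\le1/6$,
$$\overline T^\star(A_r)\le T^\star/(1-3\eta)^2\le4T^\star.\tag{8}$$
If $r\ge r^*$, then $T_{r-2}\ge4T^\star$, and (8) proves (c).

Now suppose that batch $r$ is a test. Since $\mu\in A_r$, we have $T^\star\le\overline T^\star(A_r)\le T_{r-2}$, so (8) holds. If $r\le r^*-2$, then (6) would give $T_{r-2}<4T^\star/36$, which is a contradiction. Finally, on $\mathcal E_{r-1}\cap\mathcal E_r$ the triangle inequality gives $\hat\mu^r\in A_r$, so the algorithm stops. ∎

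### B.3 Proof of Theorem 3.6

To define all quantities for every $r$, we let the sampling continue after the algorithm has stopped, without counting the additional batches. Write $g=g_{r^*}$, $\ell=\ell_{r^*}$ and $L=L_{r^*}$.

Conditionally on the previous batches, the sub-Gaussian tail bound shows that $\mathcal E_r$ fails with probability at most $2Ke^{-\ell_r}=1/(3Kg_{r+5}^6)$. Hence, conditionally on the batches before $r-2$, the event $\mathcal G_r\cap\mathcal E_r$ fails with probability at most
$$q_r=\frac1{Kg_{r+3}^6}.$$

**Batch complexity.** By Lemma 3.5, $\mathcal G_r\cap\mathcal E_r$ implies $R_\delta\le r$ when $r\ge r^*$. Applying this to disjoint triples of batches gives, for $n\ge1$,
$$\mathbb P\big(R_\delta>r^*+3(n-1)\big)\le\prod_{m=0}^{n-1}q_{r^*+3m}.\tag{9}$$
Therefore $\mathbb E[R_\delta]\le r^*+3\sum_{n\ge1}g_1^{-6n}\le r^*+g_1^{-5}$. For a constant ratio, (6) gives $r^*\le3+\log_g(4T^\star/T_0)$. The last bound of the theorem follows, since $\log_{36}4+36^{-5}<1$.

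**Rounding and the first batch.** Rounding costs at most $K\,\mathbb E[R_\delta]\le K(r^*+1)$ samples in expectation. We ignore it from now on. The first batch costs $K\ell_1T_1\le g\ell KT_0$.

**Batches $2\le r\le r^*$ on $\mathcal G_r$.** By Lemma 3.5(a), exploration in batch $r$ costs at most $g\ell\min\{9H,KT_{r-1}\}$. Let $\rho=KT^\star/H\ge1$ and $j_0=2+\lceil\log_{g_1}\rho\rceil$. For $r=r^*-j$ with $j\ge j_0$, inequality (6) gives
$$KT_{r-1}\le4KT^\star g_1^{2-j}\le4Hg_1^{j_0-j}.$$
We use the bound $9H$ for $j<j_0$ and sum the geometric series for $j\ge j_0$. The total exploration cost is at most
$$g\ell H(9j_0+5)\le g\ell H(32+9\log_{g_1}\rho).$$

By Lemma 3.5(b), a test among these batches has index $r^*-1$ or $r^*$. Both cannot be played. Indeed, $\mathcal G_{r^*}\subseteq\mathcal E_{r^*-1}$, so the first of them would stop the algorithm. Tests among these batches therefore cost at most $LT^\star/(1-3\eta)^2$. By convexity on $\eta\in[0,1/6]$, this is at most $(1+18\eta)LT^\star$.

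**Batches $2\le r\le r^*$ outside $\mathcal G_r$.** Any batch $r\ge2$ costs at most
$$c_r=K\ell_rT_r+L_rT_{r-2}.$$
Set $T_{-1}=T_0/g_1$. For $2\le r\le r^*$,
$$c_r\le(K\ell g_r^3+Lg_r)\,T_{r-3}.\tag{10}$$
By (6), $\sum_{r=2}^{r^*}T_{r-3}\le5T^\star$. The expected cost of these batches is thus at most
$$\sum_{r=2}^{r^*}q_rc_r\le5T^\star(\ell g_1^{-3}+Lg_1^{-5})\le T^\star(\ell+Lg_1^{-2}).$$

**Batches $r>r^*$.** For $r\ge2$ we have $\ell_{r+1}\le2\ell_r$ and $L_{r+1}\le2L_r$, so $c_r\le c_{r+1}\le2g_{r+1}c_r$. For $r\ge r^*$ this gives $q_rc_{r+3}\le\zeta c_r$, where $\zeta=8/(Kg^3)\le1/2$.

Group the batches after $r^*$ in threes. By (9), (10) and (6), their expected cost is at most
$$\sum_{n\ge1}3c_{r^*+3n}\prod_{m=0}^{n-1}q_{r^*+3m}\le3c_{r^*}\sum_{n\ge1}\zeta^n\le\frac{48c_{r^*}}{Kg^3}\le192\,T^\star(\ell+Lg_1^{-2}).$$

**Putting things together.** Since $T^\star\le H$, $g\ge36$ and $\eta^3\le1/216$, the last two contributions sum to at most
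$$193\,T^\star(\ell+L\eta^4)\le6g\ell H+\eta LT^\star.$$
Adding all contributions gives
$$\mathbb E[\tau_\delta]\le(1+19\eta)LT^\star+g\ell\big(KT_0+38H+9H\log_{g_1}\rho\big)+K(r^*+1).$$
Finally, $38+9\log_{g_1}\rho\le38\rho$ and $T_0\le T^\star$, so the parenthesis is at most $39KT^\star$. ∎

### B.4 Proof of Lemma 3.9

By Lemma A.1(c), it suffices to show that $\Delta_i(\mu)\ge\mathrm{gap}_i/2$. Let $\|x-\mu\|_\infty<\mathrm{gap}_i/2$. We check that, within this cube, the answer at $x$ is determined by the coordinates other than $i$.

For TBP this holds because $x_i$ has the sign of $\mu_i$.

For Top-$k$, order the arms by decreasing means and let $i\le k$. Then $x_i>x_j$ for all $j>k$. Thus $x_i$ exceeds the $(K-k)$-th smallest of the other coordinates, which we call $a$. The answer at $x$ is $\{i\}\cup\{j\ne i:x_j>a\}$ if this set has $k$ elements, and it is the dummy answer otherwise. Neither case depends on $x_i$. The case $i>k$ is symmetric. ∎
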